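# Design-free likelihood ratio bounds for regression with continuous proportional data

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous binomial (cobin) regression model of Lee et al. (2025) is a counterpart of logistic regression for continuous responses in $[0,1]$. In logistic regression with $n$ observations and $p\ge3$ coefficients, the likelihood ratio statistic can be of order $p\log(en/p)$. We show that this inflation never occurs in cobin regression. For every sample size, design matrix and true coefficient, the statistic is at most $13p+3\log(1/\delta)$ with probability at least $1-\delta$, and the order $p$ is attained under every full-rank design. The upper bound survives misspecification: at unit dispersion, a correct mean and log-concave response densities suffice. Under a Gaussian penalty, $p$ is replaced by the effective number of parameters, which gives an oracle inequality for latent Gaussian models with no condition on the covariates or the kernel. The main tool is a $g$-prior with an independent gamma weight for each observation. The argument extends to all canonical generalized linear models with log-concave response densities.

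*Keywords: Bayes factor; Cramér transform; Finite-sample inference; Generalized linear model; Self-concordance.*

## 1 Introduction

Continuous proportions, such as land cover fractions and ecological indices, are most often analyzed by beta regression (Ferrari and Cribari-Neto, 2004). Lee et al. (2025) proposed cobin regression, a generalized linear model (GLM) generated by the uniform distribution, as a more robust alternative. They showed that its maximum likelihood estimator (MLE) is consistent when only the mean is correctly specified, and they developed a Gibbs sampler based on Kolmogorov-Gamma variables. Convergence of that sampler was studied further by Brown and Khare (2026).

The statistical guarantee is asymptotic, and the finite-sample behavior of the MLE can be extreme. With one uniform observation $Y$, the fitted intercept behaves like $-1/Y$ for small $Y$ and has no finite mean. We ask whether the likelihood ratio statistic nevertheless stays on the $\chi^2_p$ scale of Wilks (1938), whatever the design and however close the means are to 0 or 1. For logistic regression the answer is negative. Chardon et al. (2026) proved that its worst-case $(1-\delta)$ quantile has order $p\log(en/p)+\log(1/\delta)$ when $n\ge p\ge3$. They also removed the logarithm in special cases, including Gaussian designs and canonical GLMs with $p=1$.

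Existing tools do not settle the question for cobin regression. First, finite-sample likelihood expansions (Spokoiny, 2012, 2017) and self-concordant analyses (Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021) confine the estimator to a region where the log-likelihood is nearly quadratic. This requires conditions on the design and the sample size. Second, confidence sequences for GLMs allow arbitrary designs, but their thresholds contain an information gain or a logarithm that grows with $n$ (Chowdhury et al., 2023; Lee, Yun and Jun, 2024). Finally, under the cobin model the statistic is twice the Cramér transform of a log-concave vector in $\mathbb R^p$. For such vectors the best general bound has order $p\{\log(ep)+\log(1/\delta)\}$, and the Euclidean ball attains it (Giannopoulos and Tziotziou, 2025; Pafis, 2026).

We prove a bound of the optimal order $p+\log(1/\delta)$ with no condition on leverage, signal strength or sample size. It follows from an exponential moment inequality that also covers quadratic penalties and approaches the exact Gaussian formula as the dispersion decreases. The inequality holds over a nonparametric class of responses that we call sub-cobin. It also gives a bound of the same order for the fractional logit model with log-concave responses. Thus the logit link alone does not produce the logarithm found in binary regression.

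The proof compares the maximized likelihood with a Bayes factor. This is the method of mixtures (Robbins, 1970), applied with a prior that depends on the design, as in Zellner (1986) and Qian et al. (2024). To our knowledge, the new ingredients are the independent gamma weights in the prior and the resulting deterministic inequality, Theorem 3.

Section 2 defines the sub-cobin class and states the bounds and their consequences. Section 3 introduces the prior and the Bayes factor inequality. Section 4 discusses limitations. The appendices contain the proofs.

## 2 Likelihood ratio bounds for cobin regression

### 2.1 Sub-cobin distributions

Let $B(\theta)=\log\{(e^\theta-1)/\theta\}$, with $B(0)=0$. The $\mathrm{cobin}(\theta,1)$ distribution has density $e^{\theta y-B(\theta)}$ on $[0,1]$. For a positive integer $\lambda$, $\mathrm{cobin}(\theta,\lambda^{-1})$ is the law of the average of $\lambda$ independent copies. It has mean $\mu=B'(\theta)$ and variance $V(\mu)/\lambda$, where $V(\mu)=B''(\theta)$. Cobin regression with the canonical (cobit) link sets $\theta_i=x_i^\top\beta$.

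For $z,\mu\in(0,1)$, the Kullback–Leibler divergence between the unit-dispersion cobin laws with means $z$ and $\mu=B'(\theta)$ is

$$
K(z,\mu)=\sup_{d\in\mathbb R}\{zd-B(\theta+d)+B(\theta)\}=\int_\mu^z\frac{z-w}{V(w)}\,dw. \tag{1}
$$

We use the following analogue of sub-Gaussianity, in which $\lambda$ need not be an integer.

**Definition 1 (sub-cobin).** Let $\theta\in\mathbb R$ and $\lambda>0$. A random variable $Y\in[0,1]$ is sub-cobin$(\theta,\lambda^{-1})$ if

$$
\log E(e^{\lambda dY})\le\lambda\{B(\theta+d)-B(\theta)\}\quad\text{for all }d\in\mathbb R. \tag{2}
$$

Equality holds for the cobin distribution. In general, (2) forces $E(Y)=B'(\theta)$.

**Proposition 1.**

1. A sub-cobin$(\theta,\lambda^{-1})$ variable remains sub-cobin when $\lambda$ is decreased. Mixtures of sub-cobin$(\theta,\lambda^{-1})$ laws are sub-cobin$(\theta,\lambda^{-1})$.
2. Every log-concave density on $[0,1]$ with mean $B'(\theta)$ is sub-cobin$(\theta,1)$.
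3. If $\Pr\{\min(Y,1-Y)\le z\}\le Cz^a$ for all $z>0$, where $C,a>0$, then $Y$ is sub-cobin with a value of $\lambda$ depending only on $(C,a)$. Conversely, every sub-cobin$(\theta,\lambda^{-1})$ variable satisfies such a bound with $a=\lambda$.

The choice $\lambda=1$ therefore covers all cobin laws, their dispersion mixtures (the micobin laws of Lee et al., 2025), and all beta laws with both shape parameters at least one. Any other beta law, and any bounded density, is covered by some $\lambda>0$.

### 2.2 A design-free Wilks inequality

Let $X$ be a fixed $n\times p$ matrix with rows $x_i^\top$. Let $Q$ be a nonnegative definite matrix such that $X^\top X+Q$ is positive definite. For $\theta_1,\dots,\theta_n\in\mathbb R$ and $\lambda>0$, define

$$
\ell(b)=\lambda\sum_{i=1}^n\{y_ix_i^\top b-B(\theta_i+x_i^\top b)+B(\theta_i)\},\qquad
W=\sup_{b\in\mathbb R^p}\{\ell(b)-\tfrac12b^\top Qb\}. \tag{3}
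$$

When $Q=0$ and $\theta_i=x_i^\top\beta$, the quantity $2W$ is the cobin likelihood ratio statistic for testing $\beta$. We write

$$
\sigma_i^2=B''(\theta_i),\qquad \mathcal I=\lambda X^\top\mathrm{diag}(\sigma_i^2)X,\qquad p_{\rm eff}=\mathrm{tr}\{(\mathcal I+Q)^{-1}\mathcal I\}.
$$

Here $\mathcal I$ is the Fisher information and $p_{\rm eff}\le p$ is the effective number of parameters.

**Theorem 1.** Let $Y_1,\dots,Y_n$ be independent, with $Y_i$ sub-cobin$(\theta_i,\lambda^{-1})$, and let $0<t<1$. Then

$$
E(e^{tW})\le\left\{\frac{\det(Q+c_2\mathcal I)}{\det(Q+c_1\mathcal I)}\right\}^{1/2}, \tag{4}
$$

where $c_1$ and $c_2$ depend only on $(\lambda,t)$. Two choices are available.

**(a)** For every $\lambda>0$, one may take

$$
c_1=\frac{t(1-t)}2,\qquad c_2=\frac{32\,t}{\min(\lambda,1)^4(1-t)^3}.
$$

**(b)** For $\lambda>1$, one may take constants satisfying $c_1\to1-t$ and $c_2\to1$ as $\lambda\to\infty$ with $t$ fixed.

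With $c_1=1-t$ and $c_2=1$, the right side of (4) is the exact moment generating function of $W$ in the Gaussian linear model. The same expression bounds it for sub-Gaussian errors (Hsu et al., 2012). Part (b) recovers these constants in the limit, uniformly over designs and means. For $Q=0$ and $\lambda\ge1$, part (a) reads

$$
E(e^{tW})\le\left\{\frac8{(1-t)^2}\right\}^p. \tag{5}
$$

**Corollary 1.** In Theorem 1, suppose that $\lambda\ge1$, and let $0<\delta<1$.

1. If $Q=0$, then $E(2W)\le13p$ and
$$\Pr\{2W>13p+3\log(1/\delta)\}\le\delta .$$
Moreover, $\Pr(W\ge r)\le(4r/p)^{2p}e^{-r}$ for $r>2p$.
2. For any $Q$, we have $E(W)\le41p_{\rm eff}$ and
$$\Pr\{W>41p_{\rm eff}+4\log(1/\delta)\}\le\delta .$$

Part 1 gives a convex confidence set, consisting of all $\beta$ whose likelihood ratio statistic is at most $13p+3\log(1/\delta)$. Computed with $\lambda=1$, it has coverage at least $1-\delta$ whenever the cobit mean model is correct and the responses are independent and log-concave or micobin. The response laws may be unknown and may differ between observations.

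The order $p+\log(1/\delta)$ cannot be improved, because replicating a fixed design leads to a $\chi^2_p$ limit. The next result shows that the term $p$ is needed for every design.

**Theorem 2.** Let $Y_i\sim\mathrm{cobin}(\theta_i,\lambda^{-1})$ independently, let $Q=0$, and let $X$ have rank $p$. Then

$$
\Pr(2W\le\alpha p)\le(105\,\alpha)^{p/2},\qquad0<\alpha\le1 .
$$

### 2.3 Estimation in latent Gaussian models

Mixed and spatial cobin models fit into (3) by appending the random effects to $\beta$ and taking $Q$ to be the prior precision. In particular, $p$ may exceed $n$. The posterior mode is

$$
\hat\beta=\arg\max_\beta\Big[\lambda\sum_{i=1}^n\{y_ix_i^\top\beta-B(x_i^\top\beta)\}-\tfrac12\beta^\top Q\beta\Big],
$$

with fitted means $\hat\mu_i=B'(x_i^\top\hat\beta)$. The following result does not assume that the mean model is correct.

**Corollary 2.** In Theorem 1, suppose that $\lambda\ge1$, and let $\mu_i=E(Y_i)$. The mode $\hat\beta$ exists almost surely. For any fixed $\beta^\circ\in\mathbb R^p$, put $\mu_i^\circ=B'(x_i^\top\beta^\circ)$, and let $p^\circ_{\rm eff}$ be the effective number of parameters evaluated at $X\beta^\circ$. Then

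$$
E\sum_{i=1}^nK(\hat\mu_i,\mu_i^\circ)\le4\sum_{i=1}^nK(\mu_i,\mu^\circ_i)+\frac{\beta^{\circ\top}Q\beta^\circ/2+41p^\circ_{\rm eff}}{\lambda}, \tag{6}
$$

$$
E\sum_{i=1}^n(\hat\mu_i-\mu_i)^2\le2\sum_{i=1}^nK(\mu_i,\mu^\circ_i)+\frac{\beta^{\circ\top}Q\beta^\circ/6+14p^\circ_{\rm eff}}{\lambda}. \tag{7}
$$

If $Q=0$ and the mean model is correct, the left side of (7) is at most $1.1\,p/\lambda$.

These bounds have the form familiar from Gaussian ridge regression: an approximation error, a penalty and an effective dimension. They require no bound on the linear predictors, the kernel or the leverages.

### 2.4 Fractional logit and other log-concave models

The fractional logit model (Papke and Wooldridge, 1996) assumes $\mathrm{logit}(\mu_i)=x_i^\top\beta$ and applies the Bernoulli log-likelihood to responses in $[0,1]$. Its quasi-likelihood ratio statistic is $2W_{\rm FL}$, where

$$
W_{\rm FL}=\sup_b\sum_{i=1}^n\{y_ix_i^\top b-\log(1-\mu_i+\mu_ie^{x_i^\top b})\}.
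$$

For binary responses this is the statistic studied by Chardon et al. (2026).

**Corollary 3.** Let $X$ have rank $p$. Let the $Y_i$ be independent with means $\mu_i$ and sub-cobin with $\lambda=1$, as holds for log-concave densities. Then

$$
\Pr\{2W_{\rm FL}>13p/3+\log(1/\delta)\}\le\delta.
$$

The proof of Theorem 1 uses $B$ only through the inequality $|B'''|\le2(B'')^{3/2}$. Every log-concave exponential family on the line satisfies it, which gives the following extension.

**Corollary 4.** Let $\xi_1,\dots,\xi_n$ be independent with log-concave densities on $\mathbb R$, let $X$ have rank $p$, and put $Z=X^\top\xi$. The Cramér transform $\Lambda^*(z)=\sup_b\{b^\top z-\log E(e^{b^\top Z})\}$ satisfies

$$
E\{e^{t\Lambda^*(Z)}\}\le\left\{\frac8{(1-t)^2}\right\}^p,\qquad0<t<1.
$$

Consequently, Corollary 1(1) holds in every correctly specified canonical GLM with log-concave response densities and known dispersion. Gamma regression with shape at least one is an example. For linear images of product measures, this improves the general order $p\{\log(ep)+\log(1/\delta)\}$ of Pafis (2026, Theorem 1.4) to $p+\log(1/\delta)$.

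## 3 Analysis with a gamma-weighted $g$-prior

### 3.1 The prior and the Bayes factor inequality

Fix $t\in(0,1)$.

**Definition 2 (gamma-weighted $g$-prior).** For $\nu,\varepsilon>0$, let $\Pi$ be the marginal law of $b$ under

$$
G_1,\dots,G_n\overset{\rm iid}\sim\chi^2_\nu,\qquad b\mid G\sim N_p(0,P_G^{-1}),\qquad P_G=\varepsilon\sum_{i=1}^nG_i\sigma_i^2x_ix_i^\top+\frac Qt .
$$

Here $\chi^2_\nu$ is the gamma law with shape $\nu/2$ and rate $1/2$. The Bayes factor of $\Pi$ against $b=0$ is

$$
\mathrm{BF}(y)=\int e^{\ell(b)}\,\Pi(db).
$$

The main step is an inequality that holds for each data set.

**Theorem 3.** For either choice of $(c_1,c_2)$ in Theorem 1, there are $\nu$ and $\varepsilon$, depending only on $(\lambda,t)$, such that

$$
e^{tW}\le\mathrm{BF}(y)\left\{\frac{\det(Q+c_2\mathcal I)}{\det(Q+c_1\mathcal I)}\right\}^{1/2}\quad\text{for all }y\in\mathbb R^n. \tag{8}
$$

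For choice (a), one may take $\varepsilon=1$ and $\nu=\lambda(1-t)/2$.

For independent sub-cobin responses, (2) gives $E\{e^{\ell(b)}\}\le1$ for every $b$. Hence $E(\mathrm{BF})\le1$ by Tonelli's theorem. Taking expectations in (8) proves Theorem 1.

### 3.2 Role of the gamma weights

Moving the $i$th linear predictor a long distance $|d_i|$ increases the divergence $K$ only logarithmically. A Gaussian prior, whose log-density falls quadratically, gives such moves too little mass. A multivariate $t$ prior is also unsuitable: its log-density falls at least as fast as $p\log|d_i|$, even along a direction that moves only one observation.

With independent gamma weights, observation $i$ contributes the factor $(1+\varepsilon\sigma_i^2d_i^2)^{-\nu/2}$. This has the required logarithmic scale. It also equals one at $d_i=0$, so no constant accumulates over the $n$ observations.

Given the weights, the prior is Gaussian, and its normalizing constant is a determinant. That determinant offsets the one arising from a Laplace-type lower bound on the integrated likelihood, which removes the dependence on the design. The weights enter $P_G$ in the same way that Kolmogorov-Gamma variables enter the conditional posterior precision of Lee et al. (2025).

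## 4 Discussion

The cobin likelihood ratio statistic has the Wilks order under every design, even when the MLE has no finite mean. The bounds are optimal in order, but we have not determined the best constants. The factor 13 makes the explicit confidence set conservative for regular designs, where the $\chi^2_p$ approximation is accurate. The set of $\beta$ whose Bayes factor is below $1/\delta$ is also valid, and it involves none of these constants.

There is also a gap in (5) as $t\to1$. For $X=I_p$ and uniform responses, $W=\sum_iK(Y_i,1/2)$. Taking $d=-1/y$ in (1) gives $K(y,1/2)\ge\log(1/y)-1$, so $E(e^{tW})\ge\{e(1-t)\}^{-p}$. Thus the range $t<1$ is the largest possible, and the worst-case power of $(1-t)^{-1}$ at $\lambda=1$ lies between $p$ and $2p$. Its exact value remains open.

Our results concern the full coefficient vector, a canonical link, and a design that is not chosen using the responses. They treat $\lambda$ and $Q$ as fixed, and they do not cover the micobin likelihood itself. Tests with nuisance parameters and estimated covariance parameters would need further arguments.

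## References

Artstein-Avidan, S., Klartag, B. and Milman, V. (2004). The Santaló point of a function, and a functional form of the Santaló inequality. *Mathematika*, 51.

Ball, K. (1986). *Isometric problems in $\ell_p$ and sections of convex sets*. PhD thesis, University of Cambridge.

Brown, A. and Khare, K. (2026). Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.

Bubeck, S. and Eldan, R. (2015). The entropic barrier: a simple and optimal universal self-concordant barrier. *Conference on Learning Theory*. arXiv:1412.1587.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chowdhury, S. R., Saux, P., Maillard, O.-A. and Gopalan, A. (2023). Bregman deviations of generic exponential families. *Conference on Learning Theory*.

Ferrari, S. and Cribari-Neto, F. (2004). Beta regression for modelling rates and proportions. *Journal of Applied Statistics*, 31.

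Giannopoulos, A. and Tziotziou, N. (2025). Moments of the Cramér transform of log-concave probability measures. arXiv:2503.19528.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 17.

Kanter, M. (1977). Unimodality and dominance for symmetric random vectors. *Transactions of the American Mathematical Society*, 229.

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, 13.

Lee, C. J., Dahl, B. K., Ovaskainen, O. and Dunson, D. B. (2025). Scalable and robust regression models for continuous proportional data. arXiv:2504.15269.

Lee, J., Yun, S.-Y. and Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *Advances in Neural Information Processing Systems*, 37.

Livshyts, G., Paouris, G. and Pivovarov, P. (2016). On sharp bounds for marginal densities of product measures. *Israel Journal of Mathematics*, 216.

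Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30.

Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. *Conference on Learning Theory*.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

Ostrovskii, D. and Bach, F. (2021). Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 15.

Pafis, M. (2026). Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Papke, L. E. and Wooldridge, J. M. (1996). Econometric methods for fractional response variables with an application to 401(k) plan participation rates. *Journal of Applied Econometrics*, 11.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34.

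Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv preprint.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Annals of Statistics*, 40.

Spokoiny, V. (2017). Penalized maximum likelihood estimation and effective dimension. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 53.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83.

Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. *Annals of Mathematical Statistics*, 9.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.

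# Appendices

Section S.1 establishes four technical lemmas. Section S.2 proves Theorem 3, which implies Theorem 1, and then the remaining statements. Throughout, $s=1-t$, and products and powers of vectors are taken coordinatewise.

## S.1 Technical lemmas

For $u\ge0$, define

$$
\omega(u)=u-\log(1+u),\qquad\omega_*(u)=-u-\log(1-u),
$$

with $\omega_*(u)=\infty$ for $u\ge1$. Both functions are convex and vanish at zero. The ratio $\omega(u)/u^2=\int_0^1r(1+ru)^{-1}dr$ is decreasing, and $\omega_*(u)/u^2=\int_0^1r(1-ru)^{-1}dr$ is increasing on $(0,1)$. Consequently,

$$
\omega(au)\le a\,\omega(u)\quad(0\le a\le1),\qquad\omega(a^{1/2}u)\le a\,\omega(u)\quad(a\ge1). \tag{S.1}
$$

We also use

$$
(1+u)e^{-\omega(u)}\le4/e,\qquad u\,e^{-\omega(u)}\le0.85. \tag{S.2}
$$

The two maxima occur at $u=1$ and $u=(1+\sqrt5)/2$, respectively.

The first display in the next lemma is a standard consequence of self-concordance (Nesterov, 2004).

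**Lemma S.1.** For $\theta,d\in\mathbb R$, put $\sigma=B''(\theta)^{1/2}$, $\tau=B''(\theta+d)^{1/2}$, $v=\sigma|d|$ and $u=\tau|d|$. Then $\tau/\sigma\le1+u$ and

$$
\omega(v)\le B(\theta+d)-B(\theta)-B'(\theta)d\le\omega_*(v). \tag{S.3}
$$

Moreover, $J=sB(\theta)+tB(\theta+d/t)-B(\theta+d)$ satisfies

$$
J\ge\frac s4\log(1+v^2)+\omega(su), \tag{S.4}
$$

$$
J\ge\frac{sq}{2(1+q)}\log\Big\{1+\frac{1+q}{q(t+q)}v^2\Big\}\quad\text{for every }q>0. \tag{S.5}
$$

*Proof.* A centered real log-concave variable $Z$ satisfies $|E(Z^3)|\le2\{E(Z^2)\}^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). Applied to $\mathrm{cobin}(\theta,1)$, this gives $|B'''|\le2(B'')^{3/2}$, so $(B'')^{-1/2}$ is 1-Lipschitz. Hence $1/\sigma\le1/\tau+|d|$, which is the first claim. It also follows that

$$
\frac{\sigma^2}{(1+\sigma|r|)^2}\le B''(\theta+r)\le\frac{\sigma^2}{(1-\sigma|r|)^2}, \tag{S.6}
$$

where the upper bound requires $\sigma|r|<1$. Integrating twice gives (S.3).

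By reflection, assume $d\ge0$. Integration by parts gives

$$
J=s\int_0^drB''(\theta+r)\,dr+t\int_d^{d/t}(d/t-r)B''(\theta+r)\,dr. \tag{S.7}
$$

By (S.6) and $(1+r)^2\le2(1+r^2)$, the first term is at least

$$
s\int_0^v\frac r{(1+r)^2}\,dr\ge\frac s4\log(1+v^2).
$$

The second integral is the Taylor remainder at $\theta+d$ with increment $sd/t$. By (S.3) and (S.1), the second term is at least $t\,\omega(su/t)\ge\omega(su)$. This proves (S.4).

Using the lower bound (S.6) in both terms of (S.7) gives instead $J\ge\log(1+v)-t\log(1+v/t)$. The right side vanishes at $v=0$ and has derivative $sv/\{(1+v)(t+v)\}$. Since $2v\le q+v^2/q$,

$$
(1+v)(t+v)\le t+q+(1+1/q)v^2.
$$

Integrating the resulting lower bound on the derivative proves (S.5). ∎

Next define

$$
g_\lambda(u)=e^{-\lambda\omega_*(|u|)},\qquad\gamma_\lambda=2\pi\Big(\int_{\mathbb R}g_\lambda\Big)^{-2},
$$

so that $g_\lambda(u)$ and $e^{-\gamma_\lambda u^2/2}$ have the same integral. Since $\int g_1=2(e-2)$, we have $\gamma_1<3.05$. For $\lambda\le1$, we have $g_\lambda\ge g_1$. Also, $g_\lambda(u/\sqrt\lambda)$ increases to $e^{-u^2/2}$ as $\lambda\to\infty$. Therefore

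$$
\gamma_\lambda\le3.05\max(\lambda,1),\qquad\lim_{\lambda\to\infty}\gamma_\lambda/\lambda=1. \tag{S.8}
$$

The following lemma is a version of the peakedness argument of Kanter (1977) and Vaaler (1979).

**Lemma S.2.** For a positive definite $P$ and $a_1,\dots,a_n\in\mathbb R^p$,

$$
\int_{\mathbb R^p}e^{-w^\top Pw/2}\prod_{i=1}^ng_\lambda(a_i^\top w)\,dw\ge(2\pi)^{p/2}\det\Big(P+\gamma_\lambda\sum_{i=1}^na_ia_i^\top\Big)^{-1/2}.
$$

*Proof.* Put $\bar g(u)=e^{-\gamma_\lambda u^2/2}$. Because $\omega_*(u)/u^2$ is increasing, there is a $u_0\ge0$ such that $g_\lambda\ge\bar g$ for $|u|<u_0$ and $g_\lambda\le\bar g$ for $|u|>u_0$.

Let $F$ be an even, integrable, log-concave function on $\mathbb R^p$, and let $a\ne0$. Marginals of log-concave functions are log-concave (Prékopa, 1973). The image of $F(w)\,dw$ under $w\mapsto a^\top w$ therefore has an even log-concave density $f$, which is nonincreasing in $|u|$. Since $\int g_\lambda=\int\bar g$,

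$$
\int F(w)(g_\lambda-\bar g)(a^\top w)\,dw=\int\{f(u)-f(u_0)\}\{g_\lambda(u)-\bar g(u)\}\,du\ge0.
$$

For $a=0$ the left side is zero. We may thus replace the factors $g_\lambda$ by $\bar g$ one at a time without increasing the integral, taking $F$ to be the product of all the other factors. The final Gaussian integral is the stated bound. ∎

For $a\in(0,\infty)^n$, put

$$
D(a)=\det\{X^\top\mathrm{diag}(a)X+Q/t\}.
$$

Apply the Cauchy–Binet formula to the matrix obtained by stacking $\mathrm{diag}(a)^{1/2}X$ and $(Q/t)^{1/2}$. It gives

$$
D(a)=\sum_{S\subset\{1,\dots,n\}}C_S\prod_{i\in S}a_i,\qquad C_S\ge0. \tag{S.9}
$$

In particular, $D$ is nondecreasing in each coordinate, and $D(ka)\le D(a)\prod_ik_i$ whenever all $k_i\ge1$.

**Lemma S.3.** Let $G_1,\dots,G_n$ be independent $\chi^2_\nu$ variables, and put $m=\nu^2/(\nu+1)$. For $\rho,a\in(0,\infty)^n$,

$$
E\left[\left\{\frac{D(\rho G)}{D(\rho G+a)}\right\}^{1/2}\right]\ge\left\{\frac{D(m\rho)}{D((\nu+1)\rho+a)}\right\}^{1/2}.
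$$

*Proof.* Let $m_0=\{E(G_1^{1/2})\}^2$. Reweighting $\chi^2_\nu$ by $(G_1/m_0)^{1/2}$ gives $\chi^2_{\nu+1}$, so $E(G_1^{3/2})=(\nu+1)m_0^{1/2}$. By Cauchy–Schwarz,

$$
\nu^2\le E(G_1^{1/2})E(G_1^{3/2})=(\nu+1)m_0,
$$

and hence $m_0\ge m$.

The numbers $\pi_S=C_S\prod_{i\in S}(m_0\rho_i)/D(m_0\rho)$ are nonnegative and sum to one. Concavity of the square root gives

$$
D(\rho G)^{1/2}\ge D(m_0\rho)^{1/2}\sum_S\pi_S\prod_{i\in S}(G_i/m_0)^{1/2}.
$$

The expectation in the lemma is therefore at least

$$
D(m\rho)^{1/2}\sum_S\pi_S\,E_S\{D(\rho G+a)^{-1/2}\},
$$

where under $E_S$ the variable $G_i$ is $\chi^2_{\nu+1}$ for $i\in S$ and $\chi^2_\nu$ otherwise. The function $D^{-1/2}=\exp(-\frac12\log D)$ is convex, by concavity of $\log\det$, and it is nonincreasing. Since $E_S(G_i)\le\nu+1$, Jensen's inequality completes the proof. ∎

**Lemma S.4.** For $\mu\in(0,1)$, we have $V(\mu)\le\mu(1-\mu)/3\le1/12$.

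*Proof.* For $\theta\ne0$, let $\mu=B'(\theta)=\frac12+\frac12\coth(\theta/2)-1/\theta$. The partial fraction expansion of $\coth$ gives

$$
\frac{\mu-1/2}\theta=\sum_{k\ge1}\frac2{\theta^2+4\pi^2k^2}.
$$

This is the mean of the Kolmogorov-Gamma$(1,\theta)$ law, and it decreases in $|\theta|$. Hence $B''(\theta)\le(\mu-1/2)/\theta$. Direct differentiation gives

$$
\mu(1-\mu)=B''(\theta)+2(\mu-1/2)/\theta\ge3B''(\theta).
$$

The case $\theta=0$ follows by continuity. ∎

## S.2 Proofs

### S.2.1 Proof of Theorem 3

Fix $b\in\mathbb R^p$ and set $d_i=t\,x_i^\top b$. Let $\tau_i,v_i,u_i,J_i$ be the quantities of Lemma S.1 at $(\theta_i,d_i)$. From (3),

$$
\ell(tb)=t\,\ell(b)+\lambda\sum_iJ_i. \tag{S.10}
$$

**Step 1: integration over the coefficients.** By (S.3) applied at $\theta_i+d_i$,

$$
e^{\ell(tb+w)}\ge e^{\ell(tb)+\nabla\ell(tb)^\top w}\prod_ig_\lambda(\tau_ix_i^\top w).
$$

Multiply by the $N_p(0,P_G^{-1})$ density at $tb+w$ and integrate over $w$. The integrand on the right has the form $e^{L^\top w}F(w)$, with $F$ even and nonnegative. Its integral equals $\int\cosh(L^\top w)F(w)\,dw$, which is at least $\int F$. Lemma S.2 now gives

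$$
\int e^{\ell(b')}N_p(db';0,P_G^{-1})\ge
\exp\Big\{\ell(tb)-\frac t2b^\top Qb-\frac\varepsilon2\sum_iG_iv_i^2\Big\}
\left\{\frac{D(\varepsilon\sigma^2G)}{D(\varepsilon\sigma^2G+\gamma_\lambda\tau^2)}\right\}^{1/2}.
$$

**Step 2: integration over the weights.** The factor $e^{-\varepsilon G_iv_i^2/2}$ has mean $(1+\varepsilon v_i^2)^{-\nu/2}$. Reweighting by it changes the law of $G_i$ to that of $G_i/(1+\varepsilon v_i^2)$. Put $\rho_i=\varepsilon\sigma_i^2/(1+\varepsilon v_i^2)$. Lemma S.3 and (S.10) yield

$$
\mathrm{BF}\ge e^{t\{\ell(b)-b^\top Qb/2\}}\prod_i\frac{e^{\lambda J_i}}{(1+\varepsilon v_i^2)^{\nu/2}}
\left\{\frac{D(m\rho)}{D((\nu+1)\rho+\gamma_\lambda\tau^2)}\right\}^{1/2}. \tag{S.11}
$$

**Step 3: comparison of the determinants.** By Lemma S.1,

$$
\frac{\tau_i^2}{\rho_i}=\frac{(\tau_i/\sigma_i)^2}\varepsilon+u_i^2\le\frac{(1+u_i)^2}\varepsilon+u_i^2.
$$

Thus $(\nu+1)\rho_i+\gamma_\lambda\tau_i^2\le R(u_i)\,m\rho_i$, where

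$$
R(u)=\frac{\nu+1}{\nu^2}\left[\gamma_\lambda\Big\{\frac{(1+u)^2}\varepsilon+u^2\Big\}+\nu+1\right].
$$

In Step 4 we choose $\nu$, $\varepsilon$, a function $\Delta\ge0$ and a constant $M\ge1$, all depending only on $(\lambda,t)$, such that

$$
\lambda J_i\ge\frac\nu2\log(1+\varepsilon v_i^2)+\Delta(u_i),\qquad R(u)\le M^2e^{2\Delta(u)}\quad(u\ge0). \tag{S.12}
$$

Given (S.12), the expansion (S.9) implies

$$
D((\nu+1)\rho+\gamma_\lambda\tau^2)\le D(M^2m\rho)\,e^{2\sum_i\Delta(u_i)}.
$$

The product in (S.11) is at least $e^{\sum_i\Delta(u_i)}$, so the factors involving $\Delta$ cancel. With $A=tmX^\top\mathrm{diag}(\rho)X$, we obtain

$$
e^{t\{\ell(b)-b^\top Qb/2\}}\le\mathrm{BF}\left\{\frac{\det(Q+M^2A)}{\det(Q+A)}\right\}^{1/2}. \tag{S.13}
$$

The determinant ratio equals $\prod_j\{1+(M^2-1)h_j(A)\}$, where $h_j(A)$ are the ordered eigenvalues of $(Q+A)^{-1}A$. These are the min–max values of $w^\top Aw/(w^\top Aw+w^\top Qw)$, so each is nondecreasing in $A$.

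Set $c_1=t\nu\varepsilon/\lambda$ and $c_2=M^2c_1$. Since $m\rho_i\le\nu\varepsilon\sigma_i^2$, we have $A\preceq c_1\mathcal I$. We may therefore replace $A$ by $c_1\mathcal I$ in (S.13). The right side is then free of $b$, and taking the supremum over $b$ gives (8).

**Step 4(a): explicit constants.** Take $\varepsilon=1$, $\nu=\lambda s/2$ and $\Delta(u)=\lambda\,\omega(su)$. The first condition in (S.12) is (S.4).

For the second, put $l=\min(\lambda,1)$ and $a=ls\le1$. By (S.1), $\Delta(u)\ge\omega(au)$. Using $1+u\le(1+au)/a$ and (S.2),

$$
\{(1+u)^2+u^2\}e^{-2\Delta(u)}\le\frac{(4/e)^2+0.85^2}{a^2}\le\frac{2.9}{a^2}.
$$

Also, $\gamma_\lambda\le3.05\lambda/l$ by (S.8), and $\nu+1\le1.5\lambda/l$. Hence

$$
R(u)e^{-2\Delta(u)}\le\frac6{a^2}\Big(\frac{3.05\times2.9}{a^2}+1.5\Big)\le\frac{64}{a^4}.
$$

We may take $M=8/a^2$. This gives $c_1=ts/2$ and $c_2=32t/(l^4s^3)$.

**Step 4(b): the small-dispersion limit.** For $\lambda>1$, take

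$$
q=\lambda^{-1/3},\qquad\varepsilon=\frac{1+q}{q(t+q)},\qquad\nu=\frac{\lambda sq(1-q)}{1+q},\qquad\Delta(u)=q\lambda\,\omega(su).
$$

Adding $1-q$ times (S.5) to $q$ times (S.4) proves the first condition in (S.12). Here

$$
c_1=\frac{ts(1-q)}{t+q}\longrightarrow s.
$$

Since $q\lambda=q^{-2}\ge1$, (S.1) gives $\Delta(u)\ge\omega(su/q)$. Then (S.2) gives $ue^{-\Delta(u)}\le q/s$. It follows that $c_1R(u)e^{-2\Delta(u)}\le c_2$ for all $u\ge0$, where

$$
c_2=\Big(1+\frac1\nu\Big)\left[\frac{t\gamma_\lambda}\lambda\Big\{\Big(1+\frac qs\Big)^2+\frac{\varepsilon q^2}{s^2}\Big\}+c_1\Big(1+\frac1\nu\Big)\right].
$$

The second condition in (S.12) thus holds with $M^2=c_2/c_1>1$. As $\lambda\to\infty$, we have $\nu\to\infty$, $\varepsilon q^2\to0$ and $\gamma_\lambda/\lambda\to1$. Therefore $c_2\to t+s=1$. ∎

### S.2.2 Proof of Corollary 1

For part 1, take $t=2/3$ in (5), which gives $E(e^{2W/3})\le72^p$. Since $3\log72<13$, the first two claims follow from the inequalities of Jensen and Markov. Taking $t=1-2p/r$ instead gives

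$$
\Pr(W\ge r)\le(2e^2r^2/p^2)^pe^{-r}\le(4r/p)^{2p}e^{-r}.
$$

For part 2, take $t=1/4$ in choice (a), so that $c_1=3/32$ and $c_2=512/27$. Let $h_j\in[0,1]$ be the eigenvalues of $(\mathcal I+Q)^{-1}\mathcal I$. By convexity, $-\log\{1-(1-c_1)h\}\le h\log(1/c_1)$ on $[0,1]$. Thus

$$
\log\frac{\det(Q+c_2\mathcal I)}{\det(Q+c_1\mathcal I)}=\sum_j\log\frac{1+(c_2-1)h_j}{1-(1-c_1)h_j}\le\{c_2-1+\log(1/c_1)\}p_{\rm eff}\le20.4\,p_{\rm eff}.
$$

Theorem 3 now gives the deterministic bound

$$
W\le4\log\mathrm{BF}+41p_{\rm eff}. \tag{S.14}
$$

Both claims follow from $E(\mathrm{BF})\le1$. ∎

### S.2.3 Proof of Theorem 2

We use three published results.

- A log-concave density on $\mathbb R$ with unit variance is bounded by one (Lovász and Vempala, 2007, Lemma 5.5).
- If $\xi\in\mathbb R^n$ has independent coordinates with densities bounded by one, and $U^\top U=I_p$, then $U^\top\xi$ has density bounded by $2^{p/2}$ (Livshyts et al., 2016).
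- If $\varphi:\mathbb R^p\to(-\infty,\infty]$ is even and convex with $0<\int e^{-\varphi}<\infty$, then its Legendre transform $\varphi^*$ satisfies $\int e^{-\varphi}\int e^{-\varphi^*}\le(2\pi)^p$ (Ball, 1986; Artstein-Avidan et al., 2004).

Let $\mu_i=B'(\theta_i)$. The variables $\xi_i=\lambda^{1/2}(Y_i-\mu_i)/\sigma_i$ have unit variance. Their densities are log-concave, since convolution preserves log-concavity. The matrix $U=\lambda^{1/2}\mathrm{diag}(\sigma)X\mathcal I^{-1/2}$ has orthonormal columns. Hence the score

$$
T=\lambda X^\top(Y-\mu)=\mathcal I^{1/2}U^\top\xi
$$

has density at most $2^{p/2}\det(\mathcal I)^{-1/2}$.

Put $\varphi(b)=\lambda\sum_i\omega_*(\sigma_i|x_i^\top b|)$. By (S.3), $\ell(b)\ge b^\top T-\varphi(b)$, so $W\ge\varphi^*(T)$. For $k\ge1$, apply Lemma S.2 with $k\lambda$ in place of $\lambda$ and let $P\to0$. Together with (S.8), this gives

$$
\int e^{-k\varphi}\ge\Big(\frac{2\pi}{3.05k}\Big)^{p/2}\det(\mathcal I)^{-1/2}.
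$$

The integral is finite because $X$ has rank $p$. Since $(k\varphi)^*(kz)=k\varphi^*(z)$, the third result above yields

$$
\int e^{-k\varphi^*}=k^{-p}\int e^{-(k\varphi)^*}\le(6.1\pi/k)^{p/2}\det(\mathcal I)^{1/2}.
$$

Therefore $E(e^{-kW})\le(12.2\pi/k)^{p/2}$. Markov's inequality with $k=1/\alpha$ gives

$$
\Pr(2W\le\alpha p)\le(12.2\pi e\,\alpha)^{p/2}\le(105\,\alpha)^{p/2}.\qquad∎
$$

### S.2.4 Proof of Proposition 1

**Part 1.** For $\lambda'\le\lambda$, Jensen's inequality gives $E(e^{\lambda'dY})\le\{E(e^{\lambda dY})\}^{\lambda'/\lambda}$. The exponentiated form of (2) is linear in the law of $Y$, so it is preserved by mixing.

**Part 2.** We use the classical two-crossing argument (Karlin and Novikoff, 1963). Let $f$ be the log-concave density, and let $f_0$ be the $\mathrm{cobin}(\theta,1)$ density. Since $\log f-\log f_0$ is concave, $\{f>f_0\}$ is an interval. It has positive length unless $f=f_0$ almost everywhere.

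Let $L$ be the affine function agreeing with $e^{dy}$ at the endpoints of this interval. By convexity, $\{e^{dy}-L(y)\}\{f(y)-f_0(y)\}\le0$ on $[0,1]$. The two densities have the same mean, so $\int L(f-f_0)=0$. Hence $\int e^{dy}f\le\int e^{dy}f_0$, which is (2) with $\lambda=1$.

**Part 3.** Suppose the tail bound holds, and define $z_0$ by $Cz_0^a=1/2$. Then $\mu=E(Y)$ lies in $[z_0/2,1-z_0/2]$. Thus $\theta=(B')^{-1}(\mu)$ is bounded in terms of $(C,a)$.

Let $\Lambda(u)=\log E(e^{uY})$, with Legendre transform $\Lambda^*$. It suffices to find $\lambda=\lambda(C,a)>0$ such that $\Lambda^*(z)\ge\lambda K(z,\mu)$ on $(0,1)$. Indeed, at $z=\Lambda'(\lambda d)\in(0,1)$, this and (1) give

$$
\Lambda(\lambda d)=\lambda dz-\Lambda^*(z)\le\lambda\{dz-K(z,\mu)\}\le\lambda\{B(\theta+d)-B(\theta)\}.
$$

First consider small $z$. We have

$$
E(e^{-Y/z})=\int_0^\infty e^{-r}\Pr(Y\le rz)\,dr\le C\,\Gamma(a+1)z^a,
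$$

so $\Lambda^*(z)\ge a\log(1/z)-1-\log\{C\Gamma(a+1)\}$.

For $z<1/2$, the $\mathrm{cobin}(\eta,1)$ law with mean $z$ has $|\eta|\le1/z$ and density at most $1+|\eta|$. The $\mathrm{cobin}(\theta,1)$ density lies between $e^{-|\theta|}$ and $e^{|\theta|}$. Therefore $K(z,\mu)\le|\theta|+\log(1+1/z)$. It follows that $\Lambda^*(z)\ge aK(z,\mu)/2$ for $z\le z_1$, where $z_1\in(0,z_0/2]$ depends only on $(C,a)$. By symmetry, the same holds for $z\ge1-z_1$.

On $[z_1,1-z_1]$, Hoeffding's lemma $\Lambda(u)\le\mu u+u^2/8$ gives $\Lambda^*(z)\ge2(z-\mu)^2$. By (1), $K(z,\mu)\le(z-\mu)^2/(2V_1)$ there, where $V_1>0$ is the minimum of $V$ on this interval. Thus $\lambda=\min(a/2,4V_1)$ works.

Conversely, (2) with $d=-1/z$ and the upper bound on the cobin density give

$$
\Pr(Y\le z)\le e^\lambda E(e^{-\lambda Y/z})\le(e^{1+|\theta|}z)^\lambda.
$$

The same argument applies to $1-Y$. ∎

### S.2.5 Proof of Corollary 2

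By Proposition 1(3), all $Y_i$ lie in $(0,1)$ almost surely. For $y\in(0,1)$, the function $y\eta-B(\eta)$ is strictly concave and tends to $-\infty$ as $|\eta|\to\infty$. Since $X^\top X+Q$ is positive definite, $\hat\beta$ exists and is unique.

Let $\ell^\circ$, $W^\circ$ and $\mathrm{BF}^\circ$ be defined at $\theta^\circ=X\beta^\circ$, using choice (a) with $t=1/4$. Put $\hat b=\hat\beta-\beta^\circ$. The stationarity condition $\lambda X^\top(y-\hat\mu)=Q\hat\beta$ and (1) give

$$
\ell^\circ(\hat b)-\tfrac12\hat b^\top Q\hat b=\lambda\sum_iK(\hat\mu_i,\mu_i^\circ)+\tfrac12\hat\beta^\top Q\hat\beta-\tfrac12\beta^{\circ\top}Q\beta^\circ.
$$

Consequently,

$$
\lambda\sum_iK(\hat\mu_i,\mu_i^\circ)\le W^\circ+\tfrac12\beta^{\circ\top}Q\beta^\circ. \tag{S.15}
$$

Write $\mathcal L(\eta)=\exp[\lambda\sum_i\{Y_i\eta_i-B(\eta_i)\}]$. The variable $\mathrm{BF}^\circ\mathcal L(\theta^\circ)/\mathcal L(\theta)$ is a mixture of the ratios $\mathcal L(\eta)/\mathcal L(\theta)$, so its mean is at most one by (2). Jensen's inequality gives

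$$
E(\log\mathrm{BF}^\circ)\le E\log\frac{\mathcal L(\theta)}{\mathcal L(\theta^\circ)}=\lambda\sum_iK(\mu_i,\mu_i^\circ).
$$

Inequality (S.14) is deterministic, so it also holds at $\theta^\circ$. Combining it with the last display and (S.15) proves (6).

By (1) and Lemma S.4, $K(z,\mu)\ge6(z-\mu)^2$. Hence

$$
(\hat\mu_i-\mu_i)^2\le\tfrac13\{K(\hat\mu_i,\mu_i^\circ)+K(\mu_i,\mu_i^\circ)\},
$$

and (7) follows from (6). If $Q=0$ and $\theta^\circ=\theta$, then (S.15) and Corollary 1 give $E\sum_i(\hat\mu_i-\mu_i)^2\le13p/(12\lambda)\le1.1p/\lambda$. ∎

### S.2.6 Proof of Corollary 3

Let $\mathrm{kl}(z,\mu)=\int_\mu^z(z-w)/\{w(1-w)\}\,dw$ be the Bernoulli divergence. By (1) and Lemma S.4, $K\ge3\,\mathrm{kl}$. Taking Legendre transforms in $z$ gives, for $\mu=B'(\theta)$,

$$
B(\theta+3d)-B(\theta)\le3\log(1-\mu+\mu e^d).
$$

Define $\ell$ and $W$ by (3) with $\lambda=1$, $Q=0$ and $\theta_i=(B')^{-1}(\mu_i)$. Then $\ell(3b)$ is at least three times the fractional logit objective at $b$, so $W\ge3W_{\rm FL}$. Corollary 1 applies because it does not require $\theta$ to lie in the column space of $X$. ∎

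### S.2.7 Proof of Corollary 4

Let $B_i(\eta)=\log E(e^{\eta\xi_i})$ and $\Theta_i=\{B_i<\infty\}$. Every exponential tilt with $\eta\in\Theta_i$ has a log-concave density, and hence exponential tails. Thus $\Theta_i$ is an open interval containing zero. As in Lemma S.1, $(B_i'')^{-1/2}$ is 1-Lipschitz on $\Theta_i$.

If $\theta\in\Theta_i$ and $B_i''(\theta)^{1/2}|d|<1$, then $\theta+d\in\Theta_i$. Otherwise, (S.6) would keep $B_i$ bounded up to a finite endpoint of $\Theta_i$. Fatou's lemma would then place that endpoint in $\Theta_i$, contradicting openness. Hence (S.3) holds for $B_i$ at every $\theta\in\Theta_i$ and every $d$. The other claims of Lemma S.1 hold whenever $\theta$ and $\theta+d/t$ lie in $\Theta_i$.

Now use (3) with $B_i$ in the $i$th term, and with $y_i=\xi_i$, $\theta_i=0$, $\lambda=1$ and $Q=0$. Then $W=\Lambda^*(Z)$, and $E\{e^{\ell(b)}\}\le1$ for every $b$. Only vectors with $\ell(b)>-\infty$ contribute to $W$, and for these $d_i/t=x_i^\top b\in\Theta_i$. The proof of Theorem 3 therefore applies unchanged. Taking expectations with choice (a) gives the claim. ∎
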